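\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Thresholds for Support Recovery in\\ Sparse PCA with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the $l_1$-regularized semidefinite program (SDP) for sparse PCA recovers the signed support of a leading eigenvector from noisy entries that are missing at random. Let $d$ be the dimension, $s$ the sparsity, $p$ the observation probability, $\sigma^2$ the noise variance and $\lambda$ the leading eigenvalue. For the incoherent matrices considered here, which need not have low rank, the sufficient conditions of Lee, Song and Honorio force $p\to1$ and $\lambda\gtrsim s^2\sigma\sqrt{d/p}$. We allow any $p\gg(\log d)/s$. We give sufficient conditions and necessary conditions whose constants agree, for penalties that preserve the spectral gap and lie outside one window of logarithmic width. With the best penalty, under a standard irrepresentability condition, the threshold for $\lambda$ is $\frac12\sigma\sqrt{d/p}$ when $\sqrt{pd}\ll s\ll\sqrt{d/\log d}$, and $2\sigma\sqrt{d/p}$ when $\sqrt d\ll s\ll d/\log d$. For sparser rank-one signals we find exact thresholds that depend on the noise distribution and on the shape of the eigenvector.
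\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a symmetric matrix by its leading eigenvectors. In high dimension these are hard to estimate and hard to interpret. Sparse PCA addresses both problems by looking for eigenvectors with few nonzero entries \citep{JL}. The location of those entries is often the real object of interest, and it must often be found from a matrix that is only partly observed.

This paper concerns the setting of \citet{LSH22}. An unknown symmetric matrix $M^*\in\mathbb R^{d\times d}$ has leading eigenvalue $\lambda$ and an $s$-sparse leading eigenvector. Each entry is seen with probability $p$, with noise of variance $\sigma^2$. The missing entries are set to zero, and the resulting matrix $M$ is passed to the semidefinite program of \citet{dAsp}:
\begin{equation}\label{sdp}
\hat X\in\underset{X\succeq0,\ \tr X=1}{\arg\max}\ \ip{M}{X}-\rho\|X\|_{1,1}.
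\end{equation}

Theorem 1 of \citet{LSH22} gives conditions under which the diagonal of $\hat X$ has the correct support. For the matrices studied here, those conditions force $1-p=O(1/\log s)$ and $\lambda\gtrsim s^2\sigma\sqrt{d/p}$. The same authors later treated general observation patterns \citep{LSH23,LSH24}. On a typical uniformly random pattern, Theorem 1 of \citet{LSH23} requires $\lambda\gtrsim s^{3/2}\sigma\sqrt{(d\log d)/p}$. The deterministic result of \citet{LV} needs $\rho$ to dominate every entry of $M-\mathbb EM$ while $\rho s$ stays below the spectral gap of $\mathbb EM$, which rules out $p\to0$. For complete data, \citet{AW} and \citet{KNV} studied the order of the threshold. The closest two-sided analysis is that of \citet{HWX}, who consider a related SDP for a constant block in Gaussian noise. For $s\gg\sqrt d$, their necessary and sufficient conditions are within a factor of four.

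We replace the sufficient conditions of \citet{LSH22} by two conditions that are also necessary, with exact constants. The first compares each coordinate with the noise in its own row. The second compares the penalized signal with the value of \eqref{sdp} on pure noise. We show that this value is about $2\sigma\sqrt{pd}$ when $\rho\ll\sigma\sqrt p$, but only about $\frac12\sigma\sqrt{pd}$ when $\sigma\sqrt{p\log d}\ll\rho\ll\sigma$. The latter range exists only because entries are missing. In it, the SDP succeeds at half the level $\sigma\sqrt{d/p}$ at which a spike leaves the bulk of the spectrum; see \citet{DFW} for that transition under sparse noise.

Section \ref{sec:main} states the general result (Theorem \ref{thm}) and the thresholds for the best $\rho$ (Corollaries \ref{cor1} and \ref{cor2}). The results are asymptotic and use the regularity assumptions of Section \ref{sec:model}. As in the analysis of the Lasso by \citet{Wain}, the converse statements concern the signed support.

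\section{Preliminaries}

\subsection{Notation}

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_{2,\infty}$ for the largest Euclidean norm of a row. We put $\|A\|_{\max}=\max|A_{ij}|$ and $\|A\|_{1,1}=\sum|A_{ij}|$. The $k$th largest eigenvalue is $\lambda_k(A)$, the pseudoinverse is $A^\dagger$, and $A_{I,I'}$ is a sub-matrix. Vectors and matrices indexed by a subset of $[d]$ are extended by zeros when needed. The function $\sign$ acts entrywise, with $\sign(0)=0$, and $t_+=\max\{t,0\}$.

All parameters may depend on $d$, and $d\to\infty$. We write $f\lesssim g$ for $f=O(g)$ and $f\ll g$ for $f=o(g)$. ``With high probability'' (w.h.p.) means with probability tending to one. Asymptotic bounds on random quantities hold w.h.p., uniformly over coordinates.

\subsection{Model}\label{sec:model}

Let $\lambda=\lambda_1(M^*)>0$ be a simple eigenvalue with unit eigenvector $u$. Let $J$ be the support of $u$, and put $s=|J|$ and $z=\sign(u)$. We observe
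\[
M_{ij}=M_{ji}=\delta_{ij}(M^*_{ij}+\epsilon_{ij}),\qquad i\le j,
\]
where $\delta_{ij}\sim\mathrm{Ber}(p)$ and all the variables $\delta_{ij},\epsilon_{ij}$ are independent. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The $\epsilon_{ij}$ have a common symmetric law, with variance $\sigma^2>0$ and $|\epsilon_{ij}|\le B$.
\item[(A2)] $\|M^*\|_F+\sqrt s\,\|M^*\|_{2,\infty}+s\|M^*\|_{\max}\lesssim\lambda$.
\item[(A3)] $s\le d/2$ and $ps\gg(B/\sigma)^2\log d$.
\end{itemize}
Assumption (A2) is an incoherence condition. It permits full rank, and nonzero blocks $M^*_{J^c,J}$ and $M^*_{J^c,J^c}$. We abbreviate
\[
L=\log d,\qquad \nu=\sigma\sqrt p,\qquad \sigma_r=\big(\mathbb E(|\epsilon_{11}|-r)_+^2\big)^{1/2},\qquad \lambda_2^+=\max\{\lambda_2(M^*),0\}.
\]
Note that $\sigma-r\le\sigma_r\le\sigma$, and that (A3) gives $ps\gg L$ and $B\sqrt L\ll\nu\sqrt s$.

The penalty $\rho>0$ is deterministic. We say that the SDP \emph{succeeds} if its solution is unique, has rank one and satisfies $\sign(\hat X)=zz^\top$. In particular, the diagonal of $\hat X$ then has support $J$. We say that it \emph{fails} if no solution satisfies $\sign(\hat X)=zz^\top$.

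\section{Main Results}\label{sec:main}

The conditions are expressed through the following deterministic quantities.

\begin{definition}[Population margins]
Let $\mu$ be the largest eigenvalue of the $s\times s$ matrix $Q=pM^*_{J,J}-\rho zz^\top$. Let $x$ be a corresponding unit eigenvector with $\ip zx\ge0$, and let $\tau=\rho\ip zx$. With $m_i=\max_{j\in J}|M^*_{ij}|$, the margin and the scale of coordinate $i$ are
\[
g_i=\begin{cases}pz_i(M^*x)_i-\tau,&i\in J,\\ \tau-p|(M^*x)_i|,&i\notin J,\end{cases}
\qquad e_i=\sqrt s\,(pm_i+\rho)+\nu\sqrt L.
\]
For $t\in\mathbb R$, define
\[
\Psi(t)=\sum_{i=1}^d\exp\Big(-\frac{(g_i+te_i)_+^2}{2\nu^2}\Big).
\]
Finally, set
\[
\kappa_+=\begin{cases}1/2&\text{if }\rho\gg\nu\sqrt L,\\2&\text{otherwise,}\end{cases}
\qquad
\kappa_-=\begin{cases}2&\text{if }\rho\ll\nu,\\1/2&\text{otherwise.}\end{cases}
\]
\end{definition}

The scale $e_i$ bounds the terms that make up $g_i$, and it serves only to express a small relative slack. We always have $p\lambda-\rho s\le\mu\le p\lambda$.

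\begin{theorem}\label{thm}
Assume (A1)--(A3), fix $\eta\in(0,1)$, and suppose that the penalty preserves the spectral gap:
\begin{equation}\label{gap}
\mu\ge p\lambda_2^++\eta p\lambda .
\end{equation}
\begin{itemize}
\item[(a)] The SDP succeeds w.h.p.\ if
\begin{equation}\label{suff}
\Psi(-\eta)<1\qquad\text{and}\qquad\mu\ge\kappa_+\,\sigma_{(1-\eta)\rho}\sqrt{pd}+\eta p\lambda .
\end{equation}
\item[(b)] Let $\lambda\gtrsim\sigma\sqrt{sL/p}$. The SDP fails w.h.p.\ if
\begin{equation}\label{nec}
\Psi(\eta)\ge1\qquad\text{or}\qquad\mu\le\kappa_-\,\sigma_\rho\sqrt{pd}-\eta p\lambda .
\end{equation}
\end{itemize}
\end{theorem}

If $\rho\ll\nu$ or $\rho\gg\nu\sqrt L$, then $\kappa_+=\kappa_-$, and \eqref{suff} and \eqref{nec} are complementary up to the arbitrarily small slack $\eta$. The lower bound on $\lambda$ in (b) holds whenever \eqref{suff} does; see \eqref{size} below.

The proof, in Appendix \ref{app:thm}, starts from the rank-one witness of \citet{LSH22} and adds three terms to its dual matrix. The first soft-thresholds the noise, an idea from covariance thresholding \citep{KNV,DM} that was used for SDP certificates by \citet{dOrsi}. The second is built from two resolvents. It spreads a small correction over all entries, the missing ones included, and divides the top of the noise spectrum by four. The third detaches the noise from the leading eigenspace of $M^*$. For the converse we follow \citet{HWX} in comparing with feasible points made from the noise alone.

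We now optimize over $\rho$. We call $\lambda_c$ \emph{the threshold} if two statements hold for every fixed $\xi\in(0,1)$. When $\lambda\ge(1+\xi)\lambda_c$, some choice of $\rho$ succeeds w.h.p. When $\lambda\le(1-\xi)\lambda_c$, each choice of $\rho$ fails w.h.p. Write $u_{\min}=\min_{i\in J}|u_i|$, and call $u$ \emph{flat} if $u=z/\sqrt s$.

\begin{corollary}\label{cor1}
Suppose that, for a constant $c\in(0,1)$,
\begin{equation}\label{irr}
u_{\min}\ge\frac c{\sqrt s},\qquad\lambda_2(M^*)\le(1-c)\lambda,\qquad
\big\|M^*_{J^c,J}(\lambda I-M^*_{J,J})^\dagger z\big\|_\infty\le1-c .
\end{equation}
Then the threshold is
\[
\lambda_c=\begin{cases}\frac12\,\sigma\sqrt{d/p}&\text{if }\sqrt{pd}\ll s\ll\sqrt{d/L},\\[2pt]
2\,\sigma\sqrt{d/p}&\text{if }\sqrt d\ll s\ll d/L.\end{cases}
\]
\end{corollary}

For example, $p=d^{-0.3}$ and $s=d^{0.45}$ fall in the first case.

\paragraph{Conditions on the true matrix}
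The last inequality in \eqref{irr} is an irrepresentability condition. It holds automatically if $M^*_{J^c,J}=0$ or if $u$ is flat. The other eigenvalues do not affect $\lambda_c$, even when they are a constant fraction of $\lambda$. This is because Theorem \ref{thm} compares $\mu$ with $p\lambda_2^+$ and with the noise separately, and not with their sum.

\paragraph{Conditions on $p$ and on the noise}
Under (A2), the first two conditions in Theorem 1 of \citet{LSH22} imply
\[
\lambda\sqrt{p(1-p)(\log s)/s}+\rho s\lesssim p\lambda u_{\min},\qquad\rho\gtrsim\sigma\sqrt{psd}.
\]
Since $u_{\min}\le s^{-1/2}$, these give the two requirements quoted in the introduction. Corollary \ref{cor1} lowers the required signal by a factor of order $s^2$ and identifies the remaining constant. For a fixed noise law it needs only $p\gg L/s$. This is the right order when $\log s\gtrsim L$, since for $p\ll(\log s)/s$ some row of $M^*_{J,J}$ is unobserved w.h.p. Gaussian noise is also covered when $ps\gg L^2$, by conditioning on $\max|\epsilon_{ij}|\le3\sigma\sqrt L$.

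\medskip
Next we specialize to rank one, and consider smaller supports and weak coordinates.

\begin{corollary}\label{cor2}
Let $M^*=\lambda uu^\top$. Suppose that the noise law does not depend on $d$, and that $B$ is the essential supremum of $|\epsilon_{11}|$.
\begin{itemize}
\item[(i)] If $u$ is flat and $s\ll\max\{\sqrt{d/L},\sqrt{pd}\}$, the threshold is
\[
\lambda_c=\frac1p\min_{r\ge0}\Big\{rs+\frac12\sigma_r\sqrt{pd}\Big\}.
\]
This equals $(1+o(1))Bs/p$ when $s\ll\sqrt{pd}$.
\item[(ii)] If $s\ll\sqrt{pd}$, $u_{\min}\ge c/\sqrt s$ and $\|u\|_1\le(1-c)\sqrt s$ for a constant $c>0$, the threshold is
\[
\lambda_c=\frac Bp\cdot\frac{\|u\|_1-su_{\min}}{u_{\min}\,(1-u_{\min}\|u\|_1)}.
\]
\item[(iii)] Fix $\xi\in(0,1)$, and let $s\ll d/L$ and $\lambda\ge(2+\xi)\sigma\sqrt{d/p}$. Some $\rho$ succeeds w.h.p.\ if
\[
u_{\min}\ge(1+\xi)\,\frac{\sigma\big(\sqrt{2\log d}+\sqrt{2\log s}\big)}{\lambda\sqrt p}.
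\]
\end{itemize}
\end{corollary}

For comparison with (iii), the earlier conditions require $u_{\min}\gtrsim\sigma s^{3/2}\sqrt d/(\lambda\sqrt p)$.

\section{Concluding Remarks}

We have found exact thresholds for signed support recovery by \eqref{sdp} with randomly missing data. The constant remains open for $\nu\lesssim\rho\lesssim\nu\sqrt L$. Accordingly, between the two ranges of Corollary \ref{cor1}, our proof gives only failure below $\frac12\sigma\sqrt{d/p}$ and success above $2\sigma\sqrt{d/p}$. That window resembles the problem of the Lov\'asz number of a dense random graph, for which see \citet{PX}.

Our thresholds describe this program and are not information-theoretic limits. We also do not exclude that, below them, a solution with a different sign pattern has the correct diagonal support.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:thm}

We state two deterministic propositions and five lemmas, and then combine them. Their proofs are in Appendix \ref{app:other}. It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that the deterministic ratios we compare converge in $[0,\infty]$, keeping the values of $\kappa_\pm$ unchanged.

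Let $\Phi$ be the optimal value of \eqref{sdp}. Let $\hat\mu$ be the largest eigenvalue of $M_{J,J}-\rho zz^\top$, and let $\hat x$ be a corresponding unit eigenvector with $\ip{\hat x}x\ge0$. Put $\hat\tau=\rho\ip z{\hat x}$ and
\[
\hat g_i=\begin{cases}z_i(M\hat x)_i-\hat\tau=\hat\mu z_i\hat x_i,&i\in J,\\ \hat\tau-|(M\hat x)_i|,&i\notin J.\end{cases}
\]

\begin{proposition}[Certificate]\label{prop1}
Suppose that $\sign(\hat x)=z$. Let $F$ be symmetric with $F_{J,J}=0$. Define $w_i=z_i$ for $i\in J$ and $w_i=((M-F)\hat x)_i/\hat\tau$ for $i\notin J$. If
\[
\|F+\rho ww^\top\|_{\max}\le\rho\qquad\text{and}\qquad\lambda_2(M-F)<\hat\mu,
\]
then $\hat x\hat x^\top$ is the unique solution of \eqref{sdp}.
\end{proposition}

\begin{proposition}[Necessary conditions]\label{prop2}
Suppose that some solution has sign pattern $zz^\top$. Then
\[
\Phi=\hat\mu\le\max_{j\in J}|(Mz)_j|-\rho s .
\]
Moreover, $M_{J,J}-\rho zz^\top$ has a leading eigenvector $y$ with $\sign(y)=z$ and $|(My)_i|\le\rho\|y\|_1$ for all $i\notin J$.
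\end{proposition}

Write $M=pM^*+W$ and $W=S+N$, where $S_{ij}=(\delta_{ij}-p)M^*_{ij}$ and $N_{ij}=\delta_{ij}\epsilon_{ij}$. For deterministic $r\ge0$, let $U_r$ be $N$ with its entries clipped to $[-r,r]$. Let $T_r$ be $N-U_r$ with its diagonal set to zero. The off-diagonal entries of $T_r$ are symmetric, are bounded by $B$, and have variance $p\sigma_r^2$.

\begin{lemma}[Basic bounds]\label{lem:basic}
W.h.p.\ $\|S\|=o(p\lambda)$. For a deterministic set $I$ with $|I|\lesssim s$, w.h.p.\ $\|N_{I,I}\|\lesssim\nu\sqrt s$. If $y$ is supported on $J$ and independent of $(\delta_{ij},\epsilon_{ij})_{j\in J}$, then with probability $1-O(d^{-3})$,
\begin{equation}\label{row}
|(Ny)_i|\lesssim\nu\sqrt L\|y\|_2+BL\|y\|_\infty,\qquad|(Sy)_i|\lesssim m_i\big(\sqrt{pL}\|y\|_2+L\|y\|_\infty\big).
\end{equation}
When $\|y\|_\infty\lesssim s^{-1/2}$, these bounds give
\begin{equation}\label{row2}
|(Ny)_i|\lesssim(\|y\|_2+o(1))\,\nu\sqrt L,\qquad|(Sy)_i|=o(p\sqrt s\,m_i).
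\end{equation}
The statements about $N$ also hold for $U_r$.
\end{lemma}

The next three lemmas assume that
\begin{equation}\label{size}
\rho s+\nu\sqrt{sL}\lesssim p\lambda .
\end{equation}
This implies $e_i\lesssim p\lambda/\sqrt s$, $BL\ll p\lambda$ and $\|W_{J,J}\|=o(p\lambda)$.

\begin{lemma}[Entrywise expansion]\label{lem:loo}
Under \eqref{gap} and \eqref{size}, w.h.p.\ the eigenvalue $\hat\mu$ is simple, $\hat\mu=\mu+o(p\lambda)$, $\|\hat x-x\|_2=o(1)$, $\|x\|_\infty+\|\hat x\|_\infty\lesssim s^{-1/2}$, and
\[
(M\hat x)_i=p(M^*x)_i+(Nx)_i+o(e_i)\qquad\text{for all }i\in[d].
\]
\end{lemma}

\begin{lemma}[Margins]\label{lem:margin}
Assume \eqref{gap} and \eqref{size}. If $\Psi(-\eta)<1$, then w.h.p.\ $\hat g_i\ge\eta e_i/3$ for all $i$. If $\Psi(\eta)\ge1$, then w.h.p.\ $\hat g_i<0$ for some $i$.
\end{lemma}

\begin{lemma}[Second eigenvalue]\label{lem:second}
Assume \eqref{size}, $\rho\sqrt s\gtrsim\nu\sqrt L$, and $v:=\sigma_r\sqrt{pd}\lesssim p\lambda$. Fix $\beta\in(0,1)$. W.h.p.\ there is a symmetric matrix $E$ with $\|E\|_{\max}=o(\rho)$ and
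\[
\lambda_2(pM^*+T_r-E)\le\max\{p\lambda_2^+,\kappa_+v\}+\beta p\lambda .
\]
\end{lemma}

\begin{lemma}[Lower bound on the value]\label{lem:value}
For any choice of $\rho$, w.h.p.
\[
\Phi\ge(\kappa_--o(1))\,\sigma_\rho\sqrt{pd}-\rho-o(p\lambda+\nu\sqrt s).
\]
\end{lemma}

We also need one identity. Let $x^\perp$ and $z^\perp$ be the components of $x$ and $z$ orthogonal to $u$. On the orthogonal complement of $u$ in $\mathbb R^J$ we have $M^*_{J,J}\preceq\lambda_2^+I$. Projecting $Qx=\mu x$ onto that complement gives, under \eqref{gap},
\begin{equation}\label{perp}
x^\perp=-\tau(\mu I-pM^*_{J,J})^{-1}z^\perp,\qquad\|x^\perp\|_2\le\frac{\rho s}{\mu-p\lambda_2^+},
\end{equation}
where the inverse is taken on the complement.

\paragraph{Proof of part (a)}
Since $\Psi(-\eta)<1$, we have $g_i>\eta e_i$ for every $i$. For $i\in J$ we have $g_i\le p\|M^*\|_{2,\infty}\lesssim p\lambda/\sqrt s$, which proves \eqref{size}. For $i\notin J$ we have $g_i\le\tau\le\rho\sqrt s$, so
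\begin{equation}\label{out}
\nu\sqrt L\le e_i\lesssim\rho\sqrt s\qquad(i\notin J).
\end{equation}
By Lemmas \ref{lem:loo} and \ref{lem:margin}, w.h.p.\ $\sign(\hat x)=z$. Since $\|\hat x\|_1\ge1/\|\hat x\|_\infty$, there is a constant $c_0>0$ such that
\begin{equation}\label{slack}
c_0\rho\sqrt s\le\hat\tau\le\rho\sqrt s,\qquad|(M\hat x)_i|\le(1-\eta/3)\hat\tau\quad(i\notin J).
\end{equation}

We choose a level $r$ and a deterministic set $J'\supseteq J$. If $\rho\sqrt s\lesssim\nu\sqrt L$, take $r=0$ and $J'=[d]$. In this case $\rho\ll\sigma$, so $\sigma_{(1-\eta)\rho}=(1-o(1))\sigma_r$. If $\rho\sqrt s\gg\nu\sqrt L$, take $r=(1-\eta)\rho$ and
\[
J'=J\cup\{i:\ p|(M^*x)_i|>c_0\eta\rho\sqrt s/4\}.
\]
Because $M^*u$ vanishes on $J^c$, \eqref{perp} and (A2) give $\|p(M^*x)_{J^c}\|_2\lesssim\rho s$. Hence $|J'|\lesssim s$ in this second case. In both cases, \eqref{suff} and Lemma \ref{lem:basic} show that $v=\sigma_r\sqrt{pd}$ and $U_r$ satisfy
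\begin{equation}\label{both}
\kappa_+v\le\mu-\eta p\lambda+o(p\lambda),\qquad\|(U_r)_{J',J'}\|=o(p\lambda).
\end{equation}

Take $E$ from Lemma \ref{lem:second} with $\beta=\eta/2$, and define
\[
F=U_r-(U_r)_{J',J'}+E-E_{J,J}.
\]
The matrix $M-F$ differs from $pM^*+T_r-E$ by $S+(U_r)_{J',J'}+E_{J,J}$ and a diagonal matrix of norm at most $B$. Each of these terms has norm $o(p\lambda)$; for the third, use $\|E_{J,J}\|\le s\|E\|_{\max}$. By \eqref{gap} and \eqref{both},
\[
\lambda_2(M-F)\le\mu-\eta p\lambda/2+o(p\lambda)<\hat\mu .
\]

It remains to check the entries of $F+\rho ww^\top$. Note that $|(E\hat x)_i|\le\|E\|_{\max}\|\hat x\|_1=o(\hat\tau)$. For $i\in J'\setminus J$, \eqref{slack} gives $|w_i|\le1-\eta/4$. Indices $i\notin J'$ occur only when $\rho\sqrt s\gg\nu\sqrt L$. For these, Lemma \ref{lem:loo}, \eqref{row2} and \eqref{out} give
\[
((M-F)\hat x)_i=p(M^*x)_i+(Nx)_i-(U_r\hat x)_i+o(\rho\sqrt s)=p(M^*x)_i+o(\rho\sqrt s),
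\]
so $|w_i|\le\eta/2$. Therefore
\[
|F_{ij}+\rho w_iw_j|\le\begin{cases}
\rho&\text{on }J\times J,\\
o(\rho)+(1-\eta/4)\rho&\text{on the rest of }J'\times J',\\
(1-\eta)\rho+o(\rho)+\eta\rho/2&\text{elsewhere.}
\end{cases}
\]
All three bounds are at most $\rho$, and Proposition \ref{prop1} applies. \qed

\paragraph{Proof of part (b)}
Suppose that, along a subsequence, a solution with sign pattern $zz^\top$ exists with probability bounded away from zero. This event then meets every event of high probability. Combine Proposition \ref{prop2} with Lemma \ref{lem:value}. Bound $\hat\mu$ by $\mu+\|W_{J,J}\|$, and bound $Wz$ by \eqref{row2} with $y=z/\sqrt s$. We obtain the deterministic inequalities
\begin{align}
(\kappa_--o(1))\sigma_\rho\sqrt{pd}&\le\mu+\rho+O(\nu\sqrt s)+o(p\lambda),\label{n1}\\
\rho(s-1)+(\kappa_--o(1))\sigma_\rho\sqrt{pd}&\le p\|M^*z\|_\infty+O(\nu\sqrt{sL})+o(p\lambda).\label{n2}
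\end{align}
Since $\|M^*z\|_\infty\lesssim\lambda$, it follows that
\begin{equation}\label{n3}
\rho s+\sigma_\rho\sqrt{pd}\lesssim p\lambda+\nu\sqrt{sL}.
\end{equation}
So far we have used only (A1)--(A3).

Under the hypotheses of (b), \eqref{n3} gives \eqref{size} and $\sigma_\rho\sqrt{pd}\lesssim p\lambda$. Then \eqref{n1} reads $\mu\ge\kappa_-\sigma_\rho\sqrt{pd}-o(p\lambda)$, which excludes the second alternative in \eqref{nec}.

By Lemma \ref{lem:loo}, the vector $y$ of Proposition \ref{prop2} is a multiple of $\hat x$. A negative multiple would give $\ip z{\hat x}=-\|\hat x\|_1\le-c\sqrt s$ for a constant $c>0$, whereas $\ip z{\hat x}\ge\ip zx-o(\sqrt s)\ge-o(\sqrt s)$. So the multiple is positive, and Proposition \ref{prop2} gives $\hat g_i\ge0$ for all $i$. By Lemma \ref{lem:margin}, this excludes the first alternative as well. \qed

\section{Proof of Corollary \ref{cor1}}

Both corollaries use the following observation:
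\begin{equation}\label{easy}
\min_ig_i\gtrsim\frac{p\lambda}{\sqrt s},\quad\rho s\lesssim p\lambda,\quad p\lambda\gg\nu\sqrt{sL}
\quad\Longrightarrow\quad\Psi(-\eta)\to0\text{ for small fixed }\eta.
\end{equation}
Indeed $e_i\lesssim p\lambda/\sqrt s$, so $g_i-\eta e_i\gtrsim p\lambda/\sqrt s\gg\nu\sqrt L$ for small $\eta$.

\paragraph{Success}
Let $\lambda\ge(1+\xi)\lambda_c$, and take $\rho=\gamma p\lambda/s$ for a small constant $\gamma\le c/2$. The constants in $O(\gamma)$ below do not depend on $\gamma$. We have $\mu\ge(1-\gamma)p\lambda$, so \eqref{gap} holds for $\eta\le c/2$, and \eqref{perp} gives $\|x^\perp\|_2=O(\gamma)$. Since $\ip zu\ge c\sqrt s$ and $\ip zx\ge0$, it follows that $\|x-u\|_2=O(\gamma)$ and $c\rho\sqrt s/2\le\tau\le\rho\sqrt s$.

For $i\in J$, (A2) now gives $g_i\ge(c-O(\gamma))p\lambda/\sqrt s$. For $i\notin J$, \eqref{perp} gives
\[
p(M^*x)_i=-\tau M^*_{i,J}\big((\mu/p)I-M^*_{J,J}\big)^{-1}z^\perp .
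\]
Replacing $\mu/p$ by $\lambda$ changes the inverse by $O(\gamma/\lambda)$ in norm, and $\|M^*_{i,J}\|_2\|z\|_2\lesssim\lambda$. By \eqref{irr}, $g_i\ge(c-O(\gamma))\tau$. Also $p\lambda\gtrsim\nu\sqrt d\gg\nu\sqrt{sL}$, so \eqref{easy} applies.

In the first range of $s$ we have $\rho\gtrsim\nu\sqrt d/s\gg\nu\sqrt L$, so $\kappa_+=1/2$. Thus in both ranges $\kappa_+\sigma\sqrt{pd}\le p\lambda_c\le p\lambda/(1+\xi)$. Hence \eqref{suff} holds for small $\gamma$ and $\eta$.

\paragraph{Failure}
Let $\lambda\le(1-\xi)\lambda_c$, and suppose that the SDP does not fail w.h.p. Along a subsequence, \eqref{n3} gives $\rho\lesssim\nu\sqrt d/s$. This is $o(\sigma)$ in the first range and $o(\nu)$ in the second. In both ranges $\sigma_\rho=(1-o(1))\sigma$, and in the second $\kappa_-=2$. Then \eqref{n1} gives $(1-o(1))p\lambda_c\le p\lambda$, a contradiction. \qed

\section{Proof of Corollary \ref{cor2}}

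\paragraph{Part (i)}
Put $\Lambda=p\lambda_c$. From $\sigma_r\ge(\sigma-r)_+$ we get $\Lambda\ge\sigma\min\{s,\sqrt{pd}/2\}\gg\nu\sqrt{sL}$. Here $\|M^*z\|_\infty=\lambda$, so \eqref{n2} forces $p\lambda\ge(1-o(1))\Lambda$. This proves the statement on failure.

If $s\ll\sqrt{pd}$, then $\Lambda=(1-o(1))Bs$, because $\sigma_B=0$ and $\sigma_r>0$ for each fixed $r<B$. In that case let $r_0=B$. If $s\gtrsim\sqrt{pd}$, let $r_0$ attain the minimum. For $\lambda\ge(1+\xi)\lambda_c$, take $\rho=r_0+\xi p\lambda/(4s)$. Then $x=u$ and
\[
\mu=p\lambda-\rho s\ge\tfrac12\sigma_{r_0}\sqrt{pd}+\xi p\lambda/4 .
\]
For small $\eta$ we have \eqref{gap} and $(1-\eta)\rho\ge r_0$. The margins are $\mu/\sqrt s$ on $J$ and $\rho\sqrt s$ elsewhere, so \eqref{easy} applies. In the first case $\sigma_{r_0}=0$. In the second, $s\ll\sqrt{d/L}$ and $\rho\gtrsim\Lambda/s\gtrsim\nu\sqrt d/s\gg\nu\sqrt L$, so $\kappa_+=1/2$. Either way, \eqref{suff} holds.

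\paragraph{Part (ii)}
Put $a=u_{\min}$, $\ell=\|u\|_1$, and
\[
\gamma(t)=\frac{t(1-t\ell)}{\ell-st},\qquad0<t<\ell/s .
\]
Since $\ell^2<s$, the ratio $\gamma(t)/t$ is increasing, and $\gamma$ is an increasing bijection onto $(0,\infty)$. Write $\rho=p\lambda\gamma(t)$. Direct multiplication shows that $u-tz$ is an eigenvector of $Q$ with eigenvalue $p\lambda(1-t\ell)\ge cp\lambda$. As $Q$ has at most one positive eigenvalue, this eigenvalue is $\mu$, and \eqref{gap} holds for $\eta\le c$. With $n_t=\|u-tz\|_2\in[\sqrt c,1]$, the margins are
\[
g_i=\mu(|u_i|-t)/n_t\quad(i\in J),\qquad g_i=\mu t/n_t\quad(i\notin J).
\]
We have $c\le1-a\ell\le\|u\|_\infty(\ell-sa)$, so (A2) gives $\ell-sa\gtrsim\sqrt s$. Hence $\gamma(a)$ has order $1/s$, and $\gamma((1\pm\beta)a)=(1+O(\beta))\gamma(a)$ for small $\beta$. The claimed threshold is $\lambda_c=B/(p\gamma(a))$.

If $\lambda\ge(1+\xi)\lambda_c$, take $t=(1-\beta)a$ for a small constant $\beta$. For small $\eta$ we get $(1-\eta)\rho\ge B$, so $\sigma_{(1-\eta)\rho}=0$. Also $p\lambda\gtrsim Bs\gg\nu\sqrt{sL}$, so \eqref{easy} applies and \eqref{suff} holds.

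Now let $\lambda\le(1-\xi)\lambda_c$, and suppose that the SDP does not fail w.h.p. Along a subsequence, \eqref{n3} gives $\sigma_\rho\to0$, so $\rho\ge(1-o(1))B$. Using \eqref{n3} again, we get $p\lambda\gtrsim Bs$ and \eqref{size}. Moreover $\gamma(t)\ge(1+\xi/2)\gamma(a)$, so $t\ge(1+\beta)a$ for a constant $\beta>0$. The weakest coordinate then has $g_i+\eta e_i\le0$ for small $\eta$. Thus $\Psi(\eta)\ge1$, and Theorem \ref{thm}(b) gives a contradiction.

\paragraph{Part (iii)}
Take $\rho=(1+\xi/2)\nu\sqrt{2L}/\|u\|_1$. By (A2), $\|u\|_1\gtrsim\sqrt s$, so $\rho s=o(p\lambda)$. Hence $\mu=(1-o(1))p\lambda$, which gives \eqref{gap} and the second condition in \eqref{suff} for small $\eta$. By \eqref{perp}, $\|x-u\|_2=o(1)$, so $\tau=(1+\xi/2+o(1))\nu\sqrt{2L}$. For $i\in J$ we have $g_i=(1-o(1))p\lambda|u_i|-\tau$, and for all $i$ we have $e_i\lesssim p\lambda|u_i|+\nu\sqrt L$. For small $\eta$, therefore,
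\[
g_i-\eta e_i\ge\begin{cases}\nu\sqrt{2\log s}+\xi\nu\sqrt L/4,&i\in J,\\(1+\xi/4)\nu\sqrt{2L},&i\notin J.\end{cases}
\]
It follows that $\Psi(-\eta)\to0$. \qed

\section{Other Proofs}\label{app:other}

\subsection{Proof of Proposition \ref{prop1}}

Let $A=M-F-\rho ww^\top$. The definition of $w$ gives $A\hat x=\hat\mu\hat x$. Since $\lambda_2(A)\le\lambda_2(M-F)<\hat\mu$, the number $\hat\mu$ is the largest eigenvalue of $A$, and it is simple. For feasible $X$,
\[
\ip MX-\rho\|X\|_{1,1}\le\ip AX\le\hat\mu ,
\]
and the last inequality is strict unless $X=\hat x\hat x^\top$. At that point the objective equals $\hat\mu$. \qed

\begin{remark}
With $F=0$, Proposition \ref{prop1} also contains Theorem 1 of \citet{LSH22}, without (A1)--(A3). Let $K_1,K_2,K_3$ be their bounds on $\|W_{J,J}\|$, $\|W_{J^c,J}\|$ and $\|W_{J^c,J^c}\|$. On the event used in their proof, their first two conditions give $\sign(\hat x)=z$, after orienting $\hat x$, and $\|w\|_\infty\le1$. They also make the first factor below positive. If
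\[
\big(K_2+p\|M^*_{J^c,J}\|\big)^2<\big(p\lambda-p\lambda_2(M^*_{J,J})-2K_1-\rho s\big)\big(p\lambda-p\lambda_1(M^*_{J^c,J^c})-K_1-K_3-\rho s\big),
\]
then $\hat\mu I-M$ is positive definite on the hyperplane orthogonal to the leading eigenvector of $M_{J,J}$, so $\lambda_2(M)<\hat\mu$. Their third condition implies this inequality.
\end{remark}

\subsection{Proof of Proposition \ref{prop2}}

By the minimax theorem, $\Phi=\lambda_1(M-\rho Z)$ for some symmetric $Z$ with $\|Z\|_{\max}\le1$. Any solution $X$ satisfies $\Phi\le\ip{M-\rho Z}X\le\Phi$. Hence $\ip ZX=\|X\|_{1,1}$ and $(M-\rho Z)X=\Phi X$.

If $\sign(X)=zz^\top$, then $Z_{J,J}=zz^\top$. The vector $y=Xz$ has sign pattern $z$ and satisfies $(M-\rho Z)y=\Phi y$. The rows outside $J$ give $|(My)_i|\le\rho\|y\|_1$. The rows in $J$ show that $\Phi$ is an eigenvalue of $M_{J,J}-\rho zz^\top$, and by interlacing it is the largest one. Taking the inner product with $z$ gives $(\Phi+\rho s)\|y\|_1=\ip{Mz}y$, which proves the remaining bound. \qed

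\subsection{Standard Inequalities and Proof of Lemma \ref{lem:basic}}

We use the following known facts.
\begin{itemize}
\item[(F1)] Let $V$ be a sum of independent centered variables, each bounded by $b$ in absolute value, and let $v^2=\mathbb EV^2$. Bernstein's inequality gives $\mathbb P(|V|\ge t)\le2\exp(-t^2/(2v^2+2bt/3))$. Conversely, for each $\beta>0$ there are $C,c>0$ such that $\mathbb P(V>t)\ge\exp(-(1+\beta)t^2/(2v^2))$ whenever $Cv\le t\le cv^2/b$ \citep[Lemma 8.1]{LT}.
\item[(F2)] Let $A$ be a symmetric matrix of order at most $d$. Suppose that its entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$, and that $\max_i\sum_j\mathbb EA_{ij}^2\le v^2$. For each fixed $\beta>0$, w.h.p.\ $\|A\|\le(2+\beta)v+C_\beta b\sqrt L$. For centered entries the same holds with $2\sqrt2$ in place of $2$ \citep[Corollary 3.12 and Remark 3.13]{BvH}.
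\item[(F3)] Let a symmetric $d\times d$ matrix have independent centered entries on and above the diagonal, all bounded by $o(1)$, with variance $1/d$ off the diagonal. Its empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$ \citep[Theorem 2.9]{BS}.
\item[(F4)] A convex $1$-Lipschitz function $f$ of independent variables bounded by $b$ satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2/b^2}$ (Talagrand's inequality; see \citealp[Theorem 2.1.13]{Tao}).
\end{itemize}

By (F2), (A2) and (A3),
\[
\|S\|\lesssim\lambda\sqrt{p/s}+\lambda\sqrt L/s=o(p\lambda),\qquad\|N_{I,I}\|\lesssim\nu\sqrt s+B\sqrt L\lesssim\nu\sqrt s .
\]
The bounds \eqref{row} are Bernstein's inequality conditional on $y$. They give \eqref{row2} because $B\sqrt L\ll\nu\sqrt s$ and $L\ll ps$. The entries of $U_r$ are symmetric and no larger in absolute value than those of $N$, so the same arguments apply to $U_r$. \qed

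\subsection{Proof of Lemma \ref{lem:loo}}

We use a leave-one-out argument in the manner of \citet{AFWZ}. Let $A$ be symmetric with leading unit eigenvector $a$, and let $\theta>\lambda_2(A)$. Expanding in an eigenbasis shows that, for every $y$,
\begin{equation}\label{dk}
\|y-\ip aya\|_2\le\frac{\|Ay-\theta y\|_2}{\theta-\lambda_2(A)} .
\end{equation}
We have $\lambda_2(Q)\le p\lambda_2^+\le\mu-\eta p\lambda$ and $\|W_{J,J}\|=o(p\lambda)$. Weyl's inequality and \eqref{dk} give the claims about $\hat\mu$ and $\|\hat x-x\|_2$. Row $i$ of $Q$ has norm at most $e_i\lesssim p\lambda/\sqrt s$, so $\|x\|_\infty\lesssim s^{-1/2}$.

For $i\in J$, let $W^{(i)}$ be $W_{J,J}$ with row and column $i$ set to zero. Let $x^{(i)}$ be a leading unit eigenvector of $Q+W^{(i)}$ with $\ip{x^{(i)}}x\ge0$. It is independent of row $i$ of the data. Since $\|W^{(i)}\|\le\|W_{J,J}\|$, its eigenvalue is $\mu+o(p\lambda)$, and $\|x^{(i)}-x\|_2=o(1)$. Row $i$ of its eigenvalue equation gives $|x^{(i)}_i|\lesssim e_i/(p\lambda)$.

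Put $a_i=|(Wx^{(i)})_i|$. Then $\|(W_{J,J}-W^{(i)})x^{(i)}\|_2\le a_i+\|W_{J,J}\|\,|x_i^{(i)}|$. Applying \eqref{dk} to $Q+W_{J,J}$, and then using $\|W_{J,J}\|=o(p\lambda)$, we get
\begin{equation}\label{loo}
\|\hat x-x^{(i)}\|_2\lesssim\frac{a_i+e_i}{p\lambda},\qquad(W\hat x)_i=(Wx^{(i)})_i+o(a_i+e_i).
\end{equation}
Row $i$ of the eigenvalue equation for $\hat x$ now gives $|\hat x_i|\lesssim(a_i+e_i)/(p\lambda)$.

Let $h=\max_{i\in J}\|x^{(i)}\|_\infty$. By \eqref{row} and $(B+m_i)L\ll p\lambda$, we have $a_i\lesssim p\lambda(s^{-1/2}+o(1)h)$. Consequently
\[
h\le\|\hat x\|_\infty+\max_{i\in J}\|\hat x-x^{(i)}\|_2\lesssim s^{-1/2}+o(1)h .
\]
Hence $h\lesssim s^{-1/2}$ and $\|\hat x\|_\infty\lesssim s^{-1/2}$. By \eqref{row2},
\[
(Wx^{(i)})_i=(Nx)_i+(N(x^{(i)}-x))_i+(Sx^{(i)})_i=(Nx)_i+o(e_i),
\]
and in particular $a_i\lesssim e_i$. With \eqref{loo}, this gives $(W\hat x)_i=(Nx)_i+o(e_i)$. For $i\notin J$, the vector $\hat x$ is itself independent of row $i$, and the last display holds with $\hat x$ in place of $x^{(i)}$. Finally, $p|(M^*(\hat x-x))_i|\le p\sqrt s\,m_i\|\hat x-x\|_2=o(e_i)$. \qed

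\subsection{Proof of Lemma \ref{lem:margin}}

Put $\zeta_i=(Nx)_i$ and $b=\eta\nu\sqrt L/8$, so that $4b\le\eta e_i/2$. The variable $\zeta_i$ has variance $\nu^2$, and its summands are bounded by $B\|x\|_\infty=o(\nu/\sqrt L)$. Lemma \ref{lem:loo} gives $\hat\tau=\tau+o(\rho\sqrt s)$ and
\begin{equation}\label{sandwich}
g_i-|\zeta_i|-o(e_i)\le\hat g_i\le g_i-\theta_i\zeta_i+o(e_i).
\end{equation}
Here $\theta_i=-z_i$ for $i\in J$. For $i\notin J$, $\theta_i$ is the sign of $(M^*x)_i$, taken to be $1$ if that number is zero.

Suppose that $\Psi(-\eta)<1$, so that $t_i:=g_i-\eta e_i>0$ for all $i$. Apply (F1) at the level $\min\{t_i+4b,3\nu\sqrt L\}$. Since $(t_i+4b)^2\ge t_i^2+16b^2$,
\[
\mathbb P(|\zeta_i|>t_i+4b)\le d^{-\eta^2/8+o(1)}e^{-t_i^2/(2\nu^2)}+d^{-4}.
\]
The sum over $i$ tends to zero, and \eqref{sandwich} gives the first claim.

Now suppose that $\Psi(\eta)\ge1$, and put $t_i=(g_i+\eta e_i)_+$. By \eqref{sandwich}, it suffices to find $i$ with $\theta_i\zeta_i\ge t_i-4b$. If some $t_i\le2b$, that index works w.h.p.\ by Chebyshev's inequality. Assume then that $t_i>2b$ for all $i$.

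Partition $[d]$ into $J^c$ and $\lceil L\rceil$ subsets of $J$ of size $O(s/L)$. One part $I$ satisfies $\sum_{i\in I}e^{-t_i^2/(2\nu^2)}\ge1/(L+2)$. Let $y$ be $x$ with its coordinates in $I$ set to zero. Then $\|x-y\|_2=o(1)$, so $(Ny)_i=\zeta_i+o(b)$ by \eqref{row2}. Moreover, the variables $(Ny)_i$, $i\in I$, are independent, with variance $(1-o(1))\nu^2$.

Indices with $t_i>2\nu\sqrt L$ contribute at most $1/d$ to the sum. For the other indices in $I$, the lower bound in (F1) and the inequality $(t_i-b)^2\le t_i^2-b^2$ give
\[
\mathbb P\big(\theta_i(Ny)_i>t_i-b\big)\ge\exp\Big(-\frac{(t_i-b)^2}{2\nu^2}-o(L)\Big)\ge d^{\eta^2/128-o(1)}e^{-t_i^2/(2\nu^2)} .
\]
These events are independent, and the sum of their probabilities tends to infinity. So one of them occurs w.h.p. \qed

\subsection{Proof of Lemma \ref{lem:second}}

The constant $1/2$ comes from the next lemma. The same constant appears in the vector chromatic number of sparse random graphs \citep{BKM,BT}. From that work we take the idea of a positive semidefinite function of the matrix that concentrates at the edge of the spectrum. Here we must control every entry of the correction, and we do so with resolvent identities familiar from local semicircle laws \citep{EKYY}.

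\begin{lemma}\label{lem:res}
Let $H$ be a symmetric $d\times d$ matrix with zero diagonal. Suppose that its entries above the diagonal are i.i.d., symmetric, of variance $1/d$, and bounded by $1/q$, where $q\gg L$. Fix $\beta>0$. There is a symmetric matrix $R(H)$ with zero diagonal such that $R(DHD)=DR(H)D$ for every diagonal sign matrix $D$, and w.h.p.
\[
\lambda_1(H-R(H))\le\tfrac12+\beta,\qquad\|R(H)\|_{\max}\lesssim\sqrt{L/d}+L/q^2 .
\]
\end{lemma}

\begin{proof}
Fix $\omega\in(0,1)$ and put $a=\omega+1/\omega>2$. By (F2), w.h.p.\ $\|H\|\le(a+2)/2$, and then every principal minor obeys the same bound. Let $G=(aI+H)^{-1}$. Let $G^{(i)}$ be the corresponding inverse for the minor without index $i$, and let $h_i$ be column $i$ of $H$ without its $i$th entry. The eigenvalues of $G$ and $G^{(i)}$ lie between two positive constants. For $j,k\ne i$, the Schur complement formulas give
\[
\frac1{G_{ii}}=a-h_i^\top G^{(i)}h_i,\qquad G_{ij}=-G_{ii}(G^{(i)}h_i)_j,\qquad G^{(i)}_{jk}=G_{jk}-\frac{G_{ji}G_{ik}}{G_{ii}} .
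\]
Below we condition on the minor, which is independent of $h_i$, on the event that its norm is at most $(a+2)/2$.

\emph{Diagonal entries.} The function $h\mapsto\|(G^{(i)})^{1/2}h\|_2$ is convex and $O(1)$-Lipschitz. By (F4), $h_i^\top G^{(i)}h_i=d^{-1}\tr G^{(i)}+O(\sqrt L/q)$ for all $i$. The third formula gives $\tr G^{(i)}=\tr G+O(1)$. By (F3), $d^{-1}\tr G$ tends to $(a-\sqrt{a^2-4})/2=\omega$. Hence $G_{ii}=1/(a-\omega)+o(1)=\omega+o(1)$, uniformly in $i$.

\emph{Off-diagonal entries.} Let $\Gamma=\max_{i\ne j}|G_{ij}|$, which is $O(1)$. The third formula gives $|G^{(i)}_{jk}|\lesssim\Gamma$ for $j\ne k$, and $|G^{(i)}_{jj}-G_{jj}|\lesssim\Gamma$. By Bernstein's inequality, for all $i\ne j$,
\[
\Big|\sum_{k\ne i,j}G^{(i)}_{jk}H_{ki}\Big|\lesssim\sqrt{L/d}+\frac Lq\max_{k\ne i,j}|G^{(i)}_{jk}| .
\]
The second formula therefore gives
\[
G_{ij}=-G_{ii}H_{ij}G_{jj}+O\big(\sqrt{L/d}+\Gamma L/q\big).
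\]
As $L/q\to0$, this implies $\Gamma\lesssim1/q+\sqrt{L/d}$. So the error term is $O(\sqrt{L/d}+L/q^2)$.

Let $\Delta$ be the diagonal part of $G$, and put $R_\omega=G-\Delta+\Delta H\Delta$. This matrix has zero diagonal, has the required behavior under $H\mapsto DHD$, and satisfies the entrywise bound. Since $\|\Delta-\omega I\|=o(1)$,
\[
\big\|G-(\omega I-\omega^2H+R_\omega)\big\|=o(1).
\]

\emph{Two resolvents.} Choose $0<\omega_2<\omega_1<1$ with $1/(\omega_1+\omega_2)<1/2+\beta$. The corresponding values of $a$ satisfy $a_1<a_2$, so $(a_1I+H)^{-1}\succeq(a_2I+H)^{-1}$. Subtracting the two expansions and dividing by $\omega_1^2-\omega_2^2$ gives
\[
H-\frac{R_{\omega_1}-R_{\omega_2}}{\omega_1^2-\omega_2^2}\preceq\Big(\frac1{\omega_1+\omega_2}+o(1)\Big)I .
\]
Define $R(H)$ to be the fraction on the left if $\|H\|\le(a_1+2)/2$, and zero otherwise.
\end{proof}

We now prove Lemma \ref{lem:second}, writing $T=T_r$.

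\paragraph{Step 1: lowering the noise spectrum}
We find $E_1$ with $\|E_1\|_{\max}=o(\rho)$ such that $Y=T-E_1$ satisfies
\begin{equation}\label{Y}
\lambda_1(Y)\le\kappa_+v+\beta p\lambda/3 .
\end{equation}
If $\kappa_+=2$ or $v\ll p\lambda$, take $E_1=0$ and apply (F2), using $v\lesssim p\lambda$ and $B\sqrt L\ll p\lambda$.

Otherwise $\rho\gg\nu\sqrt L$ and $v$ has order $p\lambda$. Apply Lemma \ref{lem:res} to $H=T/v$, with $q=v/B\gg L$ and a small enough constant, and put $E_1=vR(H)$. Then \eqref{Y} holds. Since $v\le\nu\sqrt d$, $B^2L\ll\nu^2s$ and $v\gtrsim\rho s$,
\[
\|E_1\|_{\max}\lesssim\nu\sqrt L+B^2L/v=o(\rho)+o(\nu^2/\rho)=o(\rho).
\]

\paragraph{Step 2: the action of $Y$ on the leading eigenvectors}
Let $u^{(1)},\dots,u^{(k)}$ be orthonormal eigenvectors of $M^*$ for all eigenvalues above $\beta\lambda/3$. By (A2), $k=O(1)$ and $\|u^{(a)}\|_\infty\le3\|M^*\|_{2,\infty}/(\beta\lambda)\lesssim s^{-1/2}$. We claim that for all $a,b\le k$ we have $\ip{u^{(a)}}{Yu^{(b)}}=o(p\lambda)$ and
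\begin{equation}\label{split}
Yu^{(a)}=y_a+y_a',\qquad\|y_a\|_\infty=o(\rho\sqrt s),\qquad\|y_a'\|_2=o(p\lambda).
\end{equation}

Consider first the contribution of $T$. The variable $\ip{u^{(a)}}{Tu^{(b)}}$ has second moment at most $2v^2/d$. Also
\[
\mathbb E(Tu^{(a)})_i^4\le3(v^2/d)^2+B^2\|u^{(a)}\|_\infty^2\,v^2/d\lesssim\nu^2v^2/d .
\]
Hence the coordinates of $Tu^{(a)}$ that exceed $\nu L^{1/4}$ in absolute value have expected sum of squares $O(v^2/\sqrt L)$. They form $y_a'$, whose norm is $o(p\lambda)$ by Markov's inequality. The remaining coordinates are at most $\nu L^{1/4}=o(\rho\sqrt s)$.

Next consider $E_1$. Let $D$ be a diagonal matrix of independent uniform signs, independent of the data. As $T$ and $DTD$ have the same law, so do $E_1$ and $DE_1D$. Condition on $E_1$. Hoeffding's inequality gives
\[
\|DE_1Du^{(a)}\|_\infty\lesssim\sqrt L\,\|E_1\|_{\max}=o(\rho\sqrt s).
\]
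Since $E_1$ has zero diagonal, $\ip{u^{(a)}}{DE_1Du^{(b)}}$ has conditional second moment at most $2\|E_1\|_{\max}^2=o(\rho^2)$. This proves the claim.

\paragraph{Step 3: detaching the noise}
Let $P$ be the projection onto the span of $u^{(1)},\dots,u^{(k)}$, and put
\[
E=E_1+\sum_{a\le k}\big(u^{(a)}y_a^\top+y_au^{(a)\top}\big).
\]
By \eqref{split}, $\|E\|_{\max}=o(\rho)$. We have $Y-(I-P)Y(I-P)=PY+YP-PYP$, so Step 2 gives
\[
\|T-E-(I-P)Y(I-P)\|=o(p\lambda).
\]
The matrix $pM^*+(I-P)Y(I-P)$ commutes with $P$. On the range of $P$ it has at most one eigenvalue above $p\lambda_2^+$. On the kernel of $P$ its eigenvalues are at most $\beta p\lambda/3+\lambda_1(Y)$. The lemma follows from \eqref{Y} and Weyl's inequality. \qed

\subsection{Proof of Lemma \ref{lem:value}}

For any feasible $X$ with $\|X\|_F=o(1)$, we have $|\ip{M-N}X|\le p\|M^*\|_F\|X\|_F+\|S\|=o(p\lambda)$. It therefore suffices to find such an $X$ for which $\ip NX-\rho\|X\|_{1,1}$ is large enough. Put $v=\sigma_\rho\sqrt{pd}$ and $T=T_\rho$.

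Suppose that $\kappa_-=1/2$. If $v\lesssim B\sqrt L$, then $v=o(\nu\sqrt s)$, and $X=I/d$, whose value is at least $-B-\rho$, is enough. If $v\gg B\sqrt L$, then (F2) gives $\|T\|\le(2+o(1))v$. The variable $\|T\|_F^2$ has mean $(d-1)v^2$ and variance $O(dB^2v^2)$, so it equals $(1+o(1))dv^2$. The matrix
\[
X=\frac1d\Big(I+\frac T{\|T\|}\Big)
\]
is feasible, with $\|X\|_F\le2/\sqrt d$. Since $N_{ij}T_{ij}-\rho|T_{ij}|=T_{ij}^2$,
\[
\ip NX-\rho\|X\|_{1,1}\ge\frac{\|T\|_F^2}{d\,\|T\|}-B-\rho\ge\big(\tfrac12-o(1)\big)v-\rho-o(\nu\sqrt s).
\]

Suppose that $\kappa_-=2$, so that $\rho\ll\nu$. Fix $\beta>0$. By (F3), there is a constant $c>0$ such that w.h.p.\ $\lambda_k(N)\ge(2-\beta)\nu\sqrt d$ for $k=\lceil cd\rceil$. Let $X$ be $1/k$ times the projection onto $k$ leading eigenvectors of $N$. Then $\|X\|_F=k^{-1/2}$ and $\|X\|_{1,1}\le d\|X\|_F\le\sqrt{d/c}$. Hence
\[
\ip NX-\rho\|X\|_{1,1}\ge(2-\beta-o(1))\nu\sqrt d .
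\]
As $\beta$ is arbitrary and $\nu\sqrt d\ge v$, the lemma follows. \qed

\end{document}
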